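# The Price of Depth in Multilevel Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multilevel dictionary is built by running K-hyperline clustering $L$ times, each time on the residuals of the same $T$ training samples. We ask how much each reuse of the samples costs when the dimension of the data is unrestricted. For every distribution on the unit ball, we prove that the test and training errors differ by at most $T^{-1/(L+3)}$, up to a logarithm and a polynomial in $K$ and $L$. This dependence on depth is necessary. For all $K\ge3$ and $L\ge7$, we construct data on which exact clustering at every level produces a gap of $T^{-1/(L-7/2)}$, up to logarithms. The dimension-free sample complexity of the algorithm is therefore $\epsilon^{-L+O(1)}$. We also show that suppressing small coefficients restores the rate $T^{-1/5}$ at every depth.

## I. Introduction

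### A. Multilevel Learning

Thiagarajan, Ramamurthy and Spanias [1] introduced the multilevel dictionary (MLD). Each level fits $K$ lines through the origin by K-hyperline clustering [2], subtracts from every sample its projection onto the nearest line, and passes on the residuals. New data are encoded by the same greedy rule. A kernel version [3] works in feature spaces of arbitrary dimension.

The generalization argument in [1] is asymptotic and keeps the dimension fixed. It treats the residuals entering a level as independent draws from a fixed distribution. At finite sample size they are dependent, since every sample helped to choose the atoms that produced its residual. Strong overfitting has been reported for the related residual vector quantizers when they are deep and the dimension is high [4]. It is thus natural to ask whether MLD learning generalizes independently of the dimension, and how the answer depends on the number of levels.

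### B. Generalization in High Dimensions

Maurer and Pontil [5] obtained dimension-free rates of order $T^{-1/2}$ for a family of coding schemes that includes principal component analysis, which is MLD with $K=1$. Their bounds, and the dictionary learning bounds in [6], [7], concern the error of an optimal code. The error of a greedy code is discontinuous in the dictionary, so these results do not apply to it. Parameter counting [8] does apply, but needs more samples than dimensions. Mehta and Gray [9] give a dimension-free bound for predictors based on Lasso codes, under margin and incoherence conditions on the learned dictionary.

Our upper bound derives the margin it needs from optimality. Optimal K-means quantizers put no mass on their cell boundaries [10], and Levrard [11, Proposition 4] bounded the mass near them. We prove a counterpart for hyperlines by transferring mass between clusters, as in Hartigan's method [12]. We combine it with the ghost-sample method for margins [13] and a spectral covering argument in the spirit of [14]. The lower bound gives samples private coordinates, a familiar source of overfitting in high dimensions (compare [15]).

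### C. Contributions

We prove that MLD learning generalizes at the rate $T^{-1/(L+3)}$, up to a logarithm, assuming only bounded data (Section III). The same proof gives the rate $T^{-1/5}$ when a sample may skip any level at which its coefficient would be small.

We then show that, for the original algorithm, the number $L+3$ cannot be replaced by anything smaller than $L-7/2$ (Section IV). This holds for every choice of global optimizers, and three atoms per level suffice. In the construction, the influence of a sample on its own first atom is multiplied at each later level, until training and test samples receive substantially different approximations. To our knowledge, neither a dimension-free bound for MLD nor this effect of depth was previously known.

## II. Background

In this section, we define the algorithm and its variant, and record the optimality conditions for one level. The letter $C$ without a subscript denotes an absolute constant.

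### A. MLD Learning and Pursuit

Let $y_1,\dots,y_T$ be i.i.d. from a distribution $P$ on the unit ball of $\mathbb R^M$. We write $Pf$ for an expectation and $P_Tf$ for a training average. For a unit vector $\psi$, let $Q_\psi=I-\psi\psi^\top$.

Fix a *dead zone* $\Delta\ge0$. A level with unit atoms $\psi_1,\dots,\psi_K$ offers a vector $r$ the options $0,\dots,K$, with scores and residuals

$$s_0=\Delta,\quad Q_0r=r,\qquad s_j=|\langle r,\psi_j\rangle|,\quad Q_jr=Q_{\psi_j}r .$$

The *pursuit* starts from $r_0=y$. At level $l$ it applies to $r_{l-1}$ the option of largest score, breaking ties by index, and obtains $r_l$. The atoms of level $l$ are a global maximizer of

$$J=P_T\max_{0\le j\le K}s_j(r_{l-1})^2,$$

selected by any measurable rule. For the resulting dictionary $\Psi$, put

$$\mathcal E_\Psi(y)=\|r_L\|^2,\qquad \operatorname{gap}(\Psi)=P\mathcal E_\Psi-P_T\mathcal E_\Psi .$$

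When $\Delta=0$, this is the MLD of [1] with $L$ levels, zero error goal and each clustering problem solved exactly. When $\Delta>0$, every nonzero coefficient is charged $\Delta^2$. Each level then still captures, to within $\Delta^2$, the largest possible energy from the residuals it receives.

### B. Optimality Conditions

Consider one level, with training residuals $r$ and optimal value $J^*$. Any weights $t_j\ge0$ on the samples with $\sum_jt_j\le1$ satisfy

$$\Delta^2P_Tt_0+\sum_{j=1}^K\lambda_{\max}\big(P_T[t_jrr^\top]\big)\le J^*. \tag{1}$$

This follows by using the top eigenvectors as atoms. Let $C_0,\dots,C_K$ be any partition of the samples by largest score, and let $\Sigma_j=P_T[1_{C_j}rr^\top]$. By (1), $\psi_j$ is a top eigenvector of $\Sigma_j$. We call its eigenvalue $\lambda_j$ the *energy* of the atom.

If $0\preceq\Sigma\preceq I$, $\|\psi\|=1$, $w\perp\psi$ and $\|w\|\le1$, then

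$$\lambda_{\max}(\Sigma)\ge\langle\psi,\Sigma\psi\rangle+\tfrac12\langle w,\Sigma\psi\rangle^2. \tag{2}$$

To see this, normalize $w$ and evaluate the Rayleigh quotient at $\psi+\langle w,\Sigma\psi\rangle w$.

Finally, let $R$ be the matrix of residuals, and let $a_j\in\mathbb R^T$ list the values $1_{C_j}\langle r,\psi_j\rangle$. Then $Ra_j=T\lambda_j\psi_j$ and $\|a_j\|^2=T\lambda_j$. The next residual matrix is $R(I-\sum_ja_ja_j^\top/\|a_j\|^2)$, with zero vectors omitted (compare [3]). The $a_j$ have disjoint supports, so the right factor is an orthogonal projection. By induction, every atom of positive energy satisfies

$$\psi_j=[y_1\cdots y_T]\,u/\sqrt{T\lambda_j}\quad\text{for some }\|u\|\le1. \tag{3}$$

## III. Dimension-Free Generalization

The proof has three steps: (a) optimality limits the energy that later levels can extract from samples close to a tie, (b) this makes the training error insensitive to small errors in the scores, and (c) the learned dictionaries can be covered to that accuracy independently of $M$.

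### A. Level-wise Margins

For distinct options $i,j$ of a level, define

$$B_{ij}(\theta,\gamma)=\{r\in C_i:\ s_i\ge\theta,\ s_i-s_j\le\gamma\}.$$

**Lemma III.1.** *Let $\theta,\gamma>0$, $a=32\gamma/\theta\le1$ and $B=B_{ij}(\theta,\gamma)$. For $k\in\{i,j\}\setminus\{0\}$ and every unit vector $w$,*

$$P_T\big[1_B\langle Q_kr,w\rangle^2\big]\le a\,(1+\log(1/a)).$$

**Proof.** Fix $u>0$. Let $A\subset B$ be the set where $\operatorname{sign}(\langle r,\psi_k\rangle)\langle Q_kr,w\rangle>u$, and let $\mu=P_T(A)$. Transfer a fraction $t=\theta/s_i$ of each sample in $A$ from option $i$ to option $j$. With the atoms fixed, the objective falls by

$$P_T[1_At(s_i^2-s_j^2)]\le2\theta\gamma\mu .$$

Let $\Sigma_k'$ be the new matrix of option $k$. Since $\Sigma_k\psi_k=\lambda_k\psi_k$ and $s_k\ge s_i/2$ on $B$,

$$|\langle Q_kw,\Sigma_k'\psi_k\rangle|=P_T[1_At\langle r,\psi_k\rangle\langle Q_kr,w\rangle]\ge\theta u\mu/2 .$$

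Now (1) and (2) give $\theta^2u^2\mu^2/8\le2\theta\gamma\mu$. Applying this also to $-w$ yields

$$P_T\big(B\cap\{|\langle Q_kr,w\rangle|>u\}\big)\le a/u^2 .$$

The required average is therefore at most $\int_0^1\min(1,a/v)\,dv$. ∎

The representation (3) is of little use for atoms of small energy. However, such an atom occurs only when there is little left to capture.

**Lemma III.2.** *If some atom of level $l$ has energy $\lambda$, then $P_T\langle r_l,w\rangle^2\le4K\sqrt\lambda+\Delta^2$ for every unit vector $w$.*

**Proof.** The cluster of that atom contributes at most $\lambda$. Discarding this cluster costs $\lambda$ and frees an atom, so by (1) no other use of the atom can gain more than $\lambda$.

Fix another option $k$, and let $q=\langle r,Q_kw\rangle$. Placing the free atom along $Q_kw$ shows that

$$P_T[1_{C_k}(q^2-s_k^2)_+]\le\lambda .$$

In particular, $C_0$ contributes at most $\lambda+\Delta^2$.

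For $k\ge1$, we can instead copy $\psi_k$, give the copy the part of $C_k$ on which $q\langle r,\psi_k\rangle$ has a prescribed sign, and apply (2). The two signs together give $P_T[1_{C_k}s_k|q|]\le2\sqrt{2\lambda}$. Since $q^2\le(q^2-s_k^2)_++s_k|q|$, the cluster $C_k$ contributes at most $4\sqrt\lambda$. Summing over the options proves the claim. ∎

### B. Stability of the Pursuit

Let $0<\kappa\le1/224$. We treat two cases together:

$$\text{(a) }\ \Delta=0,\ \gamma=\kappa^L;\qquad\qquad\text{(b) }\ \Delta=\kappa,\ \gamma=\kappa^2 .$$

Let $\ell$ be the first level with an atom of energy below $\kappa^2$, and set $\ell=L$ if there is none. A *path* for $y$ is a choice of one option per level, and it produces residuals $\tilde r_l$. The path is *admissible* if the chosen score, evaluated at $\tilde r_{l-1}$, is within $\gamma$ of the largest for $l<\ell$ and within $\kappa$ of the largest for $l=\ell$. Later choices are unrestricted.

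**Lemma III.3.** *In both cases,*

$$P_T\max_{\text{admissible paths}}\big|\|\tilde r_L\|^2-\|r_L\|^2\big|\le CK^3L^2\kappa\log(1/\kappa).$$

**Proof.** Let $\Pi$ project onto the span of all atoms, whose dimension is at most $KL$. Along any path, the component $y-\Pi y$ is unchanged and the norm does not increase.

Put $\theta_l=\kappa^{L-l}$. For a level $l<\ell$, let $B_{lij}$ be its set $B_{ij}(\theta_l,7\theta_{l-1})$ in case (a), and its set $B_{ij}(\kappa,\kappa^2)$ in case (b). Fix a training sample and an admissible path. We say that the path *escapes* at level $l<\ell$ if the pursuit chooses $i$, the path chooses $j\ne i$, and $r_{l-1}\in B_{lij}$.

In case (b), the largest score is always at least $\kappa$. A first departure from the pursuit before level $\ell$ is therefore an escape. In case (a), we claim that $\|\tilde r_l-r_l\|\le3\theta_l$ for all $l<\ell$ before the first escape. If $i=j$, the distance does not increase. If $i\ne j$, then

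$$s_i(r_{l-1})-s_j(r_{l-1})\le\gamma+6\theta_{l-1}\le7\theta_{l-1}.$$

Absence of an escape forces $s_j\le s_i<\theta_l$, so the new distance is at most $3\theta_{l-1}+2\theta_l\le3\theta_l$. This proves the claim.

Suppose that the first escape is at level $l$. Then $\|\tilde r_l-Q_jr_{l-1}\|\le3\kappa$. If one of $i,j$ is zero, the other has score at most $2\kappa$. The two final errors thus differ by at most

$$\max\big(\|\Pi r_l\|^2,\|\Pi\tilde r_l\|^2\big)\le50\kappa^2+2\sum_{k\in\{i,j\}\setminus\{0\}}1_{B_{lij}}\|\Pi Q_kr_{l-1}\|^2 .$$

Sum the last term over $l,i,j$, and apply Lemma III.1 to an orthonormal basis of the range of $\Pi$. The training average is at most $CK^3L^2\kappa\log(1/\kappa)$.

Suppose now that there is no escape. The residuals entering level $\ell$ differ by at most $3\kappa$, and the chosen scores by at most $4\kappa$. An option removes the square of its score from the energy, to within $\kappa^2$. Hence $|\|\tilde r_\ell\|^2-\|r_\ell\|^2|\le C\kappa$, which finishes the proof if $\ell=L$. If $\ell<L$, the final errors differ by at most $\|\Pi r_\ell\|^2+C\kappa$. By Lemma III.2, the average of this quantity is at most $CK^2L\kappa$. ∎

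### C. Generalization Analysis

We use the dual Sudakov inequality [16]. It states that, for any seminorm $\|\cdot\|_*$, the Euclidean unit ball can be covered by at most $\exp(C(\mathbb E\|g\|_*)^2/\rho^2)$ sets of $\|\cdot\|_*$-diameter $\rho$, where $g$ is a standard Gaussian vector.

**Theorem III.4.** *Let $M,K,L\ge1$, $T\ge2$ and $0<\delta<1$. For every $P$ on the unit ball, MLD learning with $\Delta=0$ satisfies*

$$|\operatorname{gap}(\Psi)|\le C(KL)^3\,T^{-1/(L+3)}\log T+C\sqrt{\log(2/\delta)/T}$$

*with probability at least $1-\delta$. With $\Delta=T^{-1/5}$, the same bound holds with $T^{-1/5}$ in place of $T^{-1/(L+3)}$.*

**Proof.** Take $\kappa=T^{-1/(L+3)}$ in case (a) and $\kappa=T^{-1/5}$ in case (b). We may assume $\kappa\le1/224$, since the bound is otherwise trivial. In both cases,

$$\kappa^{-2}\le(\kappa\gamma)^{-1}=T\kappa^2. \tag{4}$$

Draw an independent ghost sample of size $T$, with average $P_T'$. Condition on the $T$ unordered pairs of training and ghost points. Let $Y$ be the matrix of all $2T$ points, and put $\|v\|_*=\|Y^\top v\|_\infty$. Then $\mathbb E\|g\|_*\le\sqrt{2\log4T}$.

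*Covering.* Put $\rho=\gamma/(2L^2)$ and $d=\lceil1/(\kappa\rho)\rceil$. The squared singular values of $Y/\sqrt T$ sum to at most $2$. By (3), an atom of a level $l<\ell$ is therefore within distance $\kappa^{-1}\sqrt{2/d}$ of the span of the first $d$ left singular vectors. Cover its component in this span by a volume argument, and the remainder by dual Sudakov. This gives a cover of $\|\cdot\|_*$-diameter $\rho$ whose size has logarithm at most

$$Cd\log\frac1\rho+\frac{C\log T}{d\kappa^2\rho^2}\le\frac{C\log(T/\rho)}{\kappa\rho}.$$

Cover the other atoms at diameter $\kappa/(2L^2)$ by dual Sudakov. Divide the range of every inner product between atoms into intervals of length $\rho$, and record $\ell$. This partitions the dictionaries arising from the $2^T$ possible training sets into $N$ classes. By (4),

$$\log N\le CK^2L^5\,T\kappa^2\log T. \tag{5}$$

*Comparison within a class.* Fix one of the $2T$ points $y$ and a path. Let $\phi_l$ be the atom used at level $l$, with $\phi_l=0$ for option $0$. The coefficients $a_l=\langle\tilde r_{l-1},\phi_l\rangle$ solve $(I+G)a=z$. Here $z_l=\langle y,\phi_l\rangle$, and $G$ is the strictly lower triangular part of the Gram matrix of the $\phi_l$.

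Below the diagonal, column $k$ of $(I+G)^{-1}$ lists the coefficients obtained by applying levels $k+1,\dots,L$ of the path to $-\phi_k$. All entries of the inverse thus lie in $[-1,1]$. For two dictionaries $\Psi,\Psi'$ in one class,

$$a-a'=(I+G)^{-1}\big(z-z'-(G-G')a'\big).$$

Along every path, their scores differ by at most $\gamma/2$ before level $\ell$, and by at most $\kappa/2$ at all levels. The path taken by the pursuit under $\Psi'$ is therefore admissible for $\Psi$, and its errors under the two dictionaries differ by at most $L\kappa$.

*Symmetrization.* For each class, let $U$ and $V$ be the pointwise maximum and minimum of $\mathcal E_{\Psi'}$ over the class. For the class of the learned dictionary, Lemma III.3 gives

$$P_T(U-V)\le CK^3L^2\kappa\log T .$$

Apply Hoeffding's inequality to the independent choices within the pairs. With probability at least $1-\delta/2$, all $2N$ functions $U,V$ have training and ghost averages within $C\sqrt{\log(8N/\delta)/T}$. Together with (5), this bounds $|P_T'\mathcal E_\Psi-P_T\mathcal E_\Psi|$ as claimed.

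Given the training sample, $|P_T'\mathcal E_\Psi-P\mathcal E_\Psi|\le T^{-1/2}$ with probability at least $3/4$. Replacing $P_T'$ by $P$ thus adds $T^{-1/2}$ to the bound and multiplies the failure probability by at most $4/3$. ∎

## IV. Overfitting Caused by Depth

In this section, $\Delta=0$, the integers $K\ge3$ and $L\ge7$ are fixed, and $T\to\infty$.

A training sample changes its own first coefficient by about $1/T$. This effect is hidden under sampling fluctuations of order $T^{-1/2}$. We use a repeated eigenvalue to cancel the fluctuations to first order, so that level 3 separates training samples from test samples. Each of the levels $4,\dots,L-1$ then uses a near tie to enlarge the difference. The last level converts it into a difference in error.

### A. Construction

Put $\Lambda=\log T$ and $\tau=\sqrt{\Lambda/T}$, and define $b$ by $b^{2L-7}=\Lambda^{11/2-L}/T$. Set $\theta_L=b$ and, for $3\le m\le L-1$,

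$$\theta_m=b(\Lambda b^2)^{L-1-m},\qquad\sigma_m=\Lambda\theta_{m+1}.$$

Thus $\theta_3=\Lambda^{3/2}/T$ and $\theta_{L-1}=b$. Since $L\ge7$,

$$\tau^2\ll\theta_3\ll\Lambda^2/T,\qquad\tau\ll b^3,\qquad\tau\sigma_m\ll b\theta_m,\qquad b^2\theta_{m+1}\ll\theta_m, \tag{6}$$

where $\ll$ means that the ratio tends to zero.

Let $\alpha_l=\beta^l$, where $\beta>0$ is small in terms of $K$ and $L$. Constants in $O_0(\cdot)$ depend only on $K$ and $L$. Constants in $O(\cdot)$ may also depend on $\beta$.

Take orthonormal vectors $e,h,z_0,z_1,z_2$, $\ u_m,v_m,w_m$ for $3\le m\le L-1$, and $\xi_1,\dots,\xi_{T^3}$. Let $\Pi_m$ project onto $\operatorname{span}(u_m,v_m,w_m)$, and now write $\Pi=\sum_m\Pi_m$. Define $d_m=(u_m+w_m)/\sqrt2$ and

$$x=\sum_{m=3}^{L-2}\Big[\theta_mu_m+\big(\sqrt2\,\theta_{m+1}-\tfrac12\theta_m\big)w_m\Big]+b\,(u_{L-1}-w_{L-1}).$$

Then $\|\Pi_mx\|=O(\theta_{m+1})$ and $\|x\|=O(b)$.

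The distribution is a mixture of the following families. Within a family, the alternatives, the signs and the index $k$ are uniform and independent.

| Family | Samples |
|---|---|
| $S$ | $\alpha_1e+\alpha_2h+x+\Lambda\xi_k$ (*tagged*), or $\alpha_1e-\alpha_2h-x$ |
| $D$ | $\alpha_1z_0\pm\alpha_3e$ (type $D_e$), or $\alpha_1z_0\pm\alpha_3h$ (type $D_h$) |
| $G$ | $\alpha_1z_1\pm\alpha_2z_2$ |
| $A_m$ | $\alpha_mu_m\pm\sigma_mz_1\pm\sigma_mz_2$ |
| $B_m$ | $\alpha_mv_m\pm\alpha_{m+1}d_m\pm\sigma_mz_1\pm\sigma_mz_2$ |

We call $S\cup D$ the *core*, and write $\mathcal G$ for the union of $G$ and all $A_m,B_m$. Each level has *leading groups*, with orthonormal directions as follows.

| Level | Leading groups | Directions |
|---|---|---|
| $1$ | $S,\ D,\ G$ | $e,\ z_0,\ z_1$ |
| $2$ | $S,\ G$ | $h,\ z_2$ |
| $3$ | $D_e,\ A_3,\ B_3$ | $e,\ u_3,\ v_3$ |
| $4\le l\le L-1$ | $B_{l-1},\ A_l,\ B_l$ | $d_{l-1},\ u_l,\ v_l$ |
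| $L$ | $B_{L-1}$ | $d_{L-1}$ |

We bring the number of leading groups of each level $l$ up to $K$ by adding *filler* families. A filler consists of the single point $\alpha_lf$, where $f$ is a new coordinate vector. All families have the same probability $p$, which depends only on $K$ and $L$. We rescale to the unit ball at the end.

With probability tending to one, the training tags are distinct, and every alternative and sign pattern has empirical frequency within $\tau$ of its probability. The rest of the argument is deterministic on this event. The *second moment* of a set $F$ of samples means $P_T[1_Frr^\top]$.

Let $n\asymp T$ be the number of tagged training samples. Write their tags $\Lambda\xi_k$ as $\zeta+\eta_t$, where $\zeta$ is their mean. Then

$$\|\zeta\|^2=\frac{\Lambda^2}n,\qquad\sum_t\eta_t=0,\qquad\sum_s|\langle\eta_s,\eta_t\rangle|\le2\Lambda^2,\qquad\Big\|\frac1T\sum_t\eta_t\eta_t^\top\Big\|\le\frac{\Lambda^2}T. \tag{7}$$

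We shall show that the tagged training residuals always have the form $c+\eta_t$, with a common vector $c$. We call $c$ and the residuals of the untagged samples the *reduced residuals*.

### B. Locating the Global Optimum

**Lemma IV.1.** *Suppose that, on entering level $l$, the tagged residuals have the above form and all reduced residuals are orthogonal to the $\eta_t$. Suppose that the reduced residuals equal $\pm\alpha_lg_j+O_0(\beta\alpha_l)$ on the leading group with direction $g_j$, and are $O_0(\beta\alpha_l)$ elsewhere. Then, up to order and signs, every global optimizer satisfies*

$$\psi_j=g_j+O_0(\beta),\qquad\lambda_j\ge p\alpha_l^2/4,\qquad|\langle\eta_t,\psi_j\rangle|=O(\Lambda^2/T)\,|\langle c,\psi_j\rangle|. \tag{8}$$

*The $j$th leading group lies in $C_j$, and the second eigenvalue of $\Sigma_j$ is $O_0(\beta^2\alpha_l^2)$.*

**Proof.** By (7), deleting the $\eta_t$ changes $\sqrt J$ by at most $\sqrt{K\Lambda^2/T}$, for any atoms. The learned atoms therefore maximize the reduced objective to within $o(1)$.

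The directions $g_j$ capture all but $O_0(\beta^2\alpha_l^2)$ of the total reduced energy, so the learned atoms do too. Each leading group has mass at least $p/3$. It therefore contains a point within $O_0(\beta\alpha_l)$ of the line of some atom. Since the $K$ directions are orthonormal, this proves the first estimate.

The untagged members of group $j$ have mass at least $p/3$ and now lie in $C_j$, which gives the second estimate. For the third, use

$$\lambda_j\langle\eta_t,\psi_j\rangle=\frac1T\sum_{\text{tagged }s\in C_j}\langle\eta_t,\eta_s\rangle\langle c+\eta_s,\psi_j\rangle ,$$

take the maximum absolute value over $t$, and apply (7). This also places the tagged members of a leading group in its cluster. Finally, the quadratic form of $\Sigma_j$ on unit vectors orthogonal to $g_j$ is $O_0(\beta^2\alpha_l^2)+O(\Lambda^2/T)$. ∎

Two consequences will be used at every level.

First, suppose that all tagged training samples lie in one cluster. Since $\sum_t\eta_t=0$, its matrix is the direct sum of the reduced second moment and a block of norm at most $\Lambda^2/T$. The atoms are then orthogonal to the $\eta_t$, and are the top eigenvectors of the reduced second moments. Both the form $c+\eta_t$ and the orthogonality assumed in the lemma persist to the next level.

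Second, a filler direction is an eigenvector of every cluster matrix. The eigenvalue bounds show that it is exactly an atom at its own level, and is orthogonal to all other atoms. Fillers thus only occupy the surplus atoms, and we omit them from now on.

### C. The First Two Levels

For a sample $y\in\mathcal G$, let $\bar r=\Pi y$.

**Lemma IV.2.** *The clusters of level 1 are $S$, $D$ and $\mathcal G$. Those of level 2 may be taken to be the core and $\mathcal G$. After level 2, a sample of $\mathcal G$ has residual $\bar r+\varepsilon$, where $\|\varepsilon\|=O(\tau)$ and $\|\Pi_k\varepsilon\|=O(b\theta_k)$ for every $k$. For samples of $A_m\cup B_m$, we also have $\|\varepsilon\|=O(b\theta_m)$.*

**Proof.** Let $\hat z_1,\hat z_2$ be the first two eigenvectors of the second moment of $\mathcal G$. Its $(z_1,z_2)$ entry is $O(\tau)$. Its entries between these directions and block $m$ are $O(\tau\sigma_m)$, and distinct blocks do not interact. The eigenvalue gaps and the projected eigenvector equations give

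$$\hat z_l=z_l+O(\tau),\qquad\|\Pi_m\hat z_l\|=O(\tau\sigma_m). \tag{9}$$

We treat $l=1,2$ in turn. Lemma IV.1 applies at level 1. Once the clusters of that level are known, its atoms are $e+o(1)$, $z_0+o(1)$ and $\hat z_1$, so the lemma applies at level 2 as well.

A sample of $A_m\cup B_m$ enters level $l$ as $\bar r+\sigma_mz+O(\tau\sigma_m)$, where $\|\bar r\|\le2\alpha_3$. Here $z=\pm z_1\pm z_2$ for $l=1$, and $z=\pm z_2$ for $l=2$. Every other sample has $\|\Pi_mr\|=O(\theta_{m+1}+\tau\sigma_m)=o(\sigma_m)$. Projecting the eigenvector equation of any atom $\psi$ gives

$$\frac{p\alpha_2^2}4\|\Pi_m\psi\|\le6\alpha_3\big(\alpha_3\|\Pi_m\psi\|+\sigma_m\big)+o(\sigma_m).$$

Hence $\alpha_3\|\Pi_m\psi\|=O_0(\beta^2\sigma_m)$. A sample of $A_m\cup B_m$ therefore scores $\sigma_m(1+O_0(\beta))$ on the atom of $G$, and $O_0(\beta\sigma_m)$ on the others. Thus all of $\mathcal G$ lies in one cluster.

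At level 2, the residuals of $D$ lie in $\operatorname{span}(z_0,e,h)$ and are orthogonal to those of $\mathcal G$. The matrix of the cluster of $\mathcal G$ splits accordingly, so its top eigenvector is orthogonal to the residuals of $D$. We may therefore place $D$ in the cluster of $S$ without changing any residual.

The atoms used by $\mathcal G$ are thus $\hat z_1$ and $\hat z_2$. The bounds on $\varepsilon$ follow from (9) and (6). ∎

Call a tagged test sample *fresh* if its tag does not occur in the training set. By (3), its tag is orthogonal to all atoms. Let $c'$ be its residual with the tag removed. At levels 1 and 2, it selects the same atoms as the tagged training samples.

**Lemma IV.3.** *After level 2, let $g$ be the top eigenvector of the reduced second moment of the core. Then the following hold.*

1. *$g=e+o(1)$ and $\|\Pi g\|=O(\tau^2b)$.*
2. *The residuals of $D_e$ are $\pm\alpha_3g+O(b)$. All other reduced core residuals, and $c'$, have norm $O(b)$.*
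3. *$\Pi$ maps each reduced core residual to a bounded multiple of $x$. Moreover, $\Pi c=\omega x$ and $\Pi c'=\omega'x$, where $\omega,\omega'\to\beta^2/(2+\beta^2)$.*
4. *$|\langle c,g\rangle|=O(\tau^2)$, whereas $|\langle c',g\rangle|\asymp\Lambda^2/T$.*

**Proof.** The reduced samples of $S$ are $a_0\pm a_1$, where

$$a_0=\alpha_1e+\zeta/2,\qquad a_1=\alpha_2h+x+\zeta/2 .$$

Their second moment is $p(a_0a_0^\top+a_1a_1^\top)+O(\tau)$, supported on $\operatorname{span}(a_0,a_1)$, and $\langle a_0,a_1\rangle=O(\tau)$. Their first atom $\phi$ and its unit normal $\nu$ in this plane are therefore

$$\phi=(\alpha_1^{-1}+o(1))a_0+O(\tau)a_1,\qquad\nu=(\alpha_2^{-1}+o(1))a_1+O(\tau)a_0 .$$

The reduced residuals of $S$ after level 1 are $(\pm\alpha_2+o(1))\nu$.

Put $q=p\alpha_3^2/2$. In the basis $z_0,e,h$, the second moment $\Sigma_D$ of $D$ equals $\operatorname{diag}(p\alpha_1^2,q,q)+O(\tau)$, and its $(e,h)$ entry is exactly zero. The residuals of $D$ span the invariant plane $F$ orthogonal to its top eigenvector $z_0+O(\tau)$.

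Since $\langle\nu,e\rangle=O(\tau)$ and $\langle\nu,h\rangle\to1$, the plane $F$ has an orthonormal basis $e^*=e+O(\tau)$, $h^*=h+O(\tau)$ with $e^*\perp\nu$. The matrix $N=\Sigma_D-qI$ satisfies $Ne=O(\tau)$, $Nh=O(\tau)$ and $\langle h,Ne\rangle=0$. The first-order fluctuations therefore cancel:

$$\langle h^*,\Sigma_De^*\rangle=\langle h^*,Ne^*\rangle=O(\tau^2). \tag{10}$$

The reduced second moment of the core entering level 2 is

$$\Sigma=\Sigma_D|_F+(p\alpha_2^2+o(1))\,\nu\nu^\top .$$

It has rank at most three. Since $\nu$ is within $O(b)$ of $F$, its eigenvalues are $p\alpha_2^2+q+o(1)$, $q+o(1)$ and $O(b^2)$. The first eigenvector is the level-2 atom $\phi'=h+o(1)$, and the second is $g$. By (10) and $e^*\perp\nu$, the vector $\Sigma e^*$ is within $O(\tau^2)$ of a multiple $(q+o(1))e^*$. Hence

$$g=e^*+O(\tau^2),\qquad\langle\nu,g\rangle=O(\tau^2).$$

Applying $\Pi$ to the eigenvector equation of $g$ proves the first assertion.

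The coefficients on $g$ of the samples in $S$, $D_h$ and $D_e$ are $O(\tau^2)$, $O(\tau)$ and $\pm\alpha_3+O(\tau)$, respectively. Their coefficients on the third eigenvector are $O(b)$, because each reduced vector has frequency bounded below. This proves the second assertion for the training samples.

Applying $\Pi$ to the eigenvector equation of $\phi'$ gives $\Pi\phi'=\big(p\alpha_2/(p\alpha_2^2+q)+o(1)\big)x$. This proves the third assertion for the training samples, with $\omega\to q/(p\alpha_2^2+q)=\beta^2/(2+\beta^2)$.

Both assertions extend to $c'=c-Q_{\phi'}Q_\phi\zeta$, since $\|\zeta\|=o(b)$ and $\Pi\zeta=0$. Finally, $g\perp\phi'$ and $\zeta\perp e^*$, so

$$\langle c',g\rangle=\langle\zeta,\phi\rangle\langle\phi,e^*\rangle+O(\tau^2)=(1+o(1))\frac{\|\zeta\|^2}{2\alpha_1}.$$

This proves the fourth assertion. ∎

### D. Amplification

Let $\hat v_m,\hat d_m$ be the first two eigenvectors of the second moment of the vectors $\bar r$ in $B_m$. They are obtained by rotating $v_m,d_m$ through an angle $O(\tau)$ in their plane. Put $\hat d_2=g$. The *nominal atoms* of level $l\ge3$ are $\hat d_{l-1},u_l,\hat v_l$, with only the first present when $l=L$.

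**Lemma IV.4.** *For $3\le l\le L$, the atoms of level $l$ are within $O(b\theta_l)$ of the nominal ones. For $3\le l\le L-1$, all tagged training samples select the atom near $u_l$, and all fresh samples select the atom near $\hat d_{l-1}$.*

**Proof.** For a sample of $\mathcal G$, update $\bar r$ at each level where its group is leading, by projecting out the nominal atom of that group. Thus $\bar r$ vanishes after level $m$ on $A_m$, and after level $m+1$ on $B_m$. Keep $\varepsilon$ as in Lemma IV.2.

We prove by induction that the following hold on entering level $l$.

- **(I1)** Every sample of $\mathcal G$ has residual $\bar r+\varepsilon+O(b\theta_l)$.
- **(I2)** For $l\ge4$, the reduced core residuals and $c'$ have norm $O(b)$. Their images under $\Pi$ are within $O(\theta_{l-1})$ of bounded multiples of $x$.
- **(I3)** For $l\ge4$ and $m\ge l-1$,
$$\Pi_mc=\omega\,\Pi_m(x-\theta_{l-1}u_{l-1})+O(b^2\theta_l),\qquad\Pi_mc'=\omega'\,\Pi_mx+O(b^2\theta_l).$$

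At $l=3$, Lemma IV.2 gives (I1), and Lemma IV.3 takes the place of (I2) and (I3). These statements supply the hypotheses of Lemma IV.1.

*The atoms.* Consider a leading group in $\mathcal G$, with nominal atom $g^*$, actual atom $\psi$ and cluster matrix $\Sigma$. We evaluate $\Sigma g^*$ in three parts.

The leading group contributes $\bar\lambda g^*+O(b\theta_l)$, with $\bar\lambda\ge p\alpha_l^2/2$, because $g^*$ is an eigenvector for its vectors $\bar r$.

A non-leading sample of $\mathcal G$ has $\bar r\perp g^*$. Since $g^*$ lies in block $l-1$ or $l$, Lemma IV.2 and (I1) give $\langle r,g^*\rangle=O(b\theta_l)$.

A core sample has $\langle r,g^*\rangle=O(\theta_l)$. For $g^*=\hat v_l$, this uses $\langle x,\hat v_l\rangle=O(\tau\theta_{l+1})=o(\theta_l)$. The non-leading core samples, tags included, have a second moment of norm $O(b^2)$. By Cauchy–Schwarz, they contribute $O(b\theta_l)$.

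Thus $\Sigma g^*=\bar\lambda g^*+O(b\theta_l)$. The eigenvalue gap in Lemma IV.1 gives $\psi=g^*+O(b\theta_l)$.

It remains to treat the atom $\psi$ of $D_e$ at level 3. The vector $g$ is an exact eigenvector for the whole core, and samples of $\mathcal G$ have $\langle r,g\rangle=O(\tau^2b)$. We must subtract the core samples that lie outside the cluster. Those of $S$ have $\langle r,g\rangle=O(\tau^2)$. A sample of $D_h$ scores $O(\theta_3)$ on the other atoms. If it lies outside the cluster, it therefore has $\langle r,g\rangle=O(\theta_3+b\|\psi-g\|)$. The same argument now gives

$$\|\psi-g\|=O\big(b\theta_3+b^2\|\psi-g\|\big),$$

and hence $\|\psi-g\|=O(b\theta_3)$.

*The selections.* Since $c$ and $c'$ have norm $O(b)$, using the nominal atoms changes their scores and next residuals by $O(b^2\theta_l)$. By (8), the $\eta_t$ change the training scores by a smaller amount. The scores on $\hat v_l$ are $o(\theta_l)$. Up to errors $O(b^2\theta_l)$, the other scores are as follows.

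| Atom | Tagged training sample | Fresh sample |
|---|---|---|
| $u_l$, for $3\le l\le L-1$ | $\omega\theta_l$ | $\omega'\theta_l$ |
| $\hat d_2$, at $l=3$ | $O(\tau^2)$ | $\asymp\Lambda^2/T$ |
| $\hat d_{l-1}$, for $4\le l\le L-1$ | $\omega(\theta_l-\theta_{l-1}/\sqrt8)$ | $\omega'(\theta_l+\theta_{l-1}/\sqrt8)$ |
| $\hat d_{L-1}$, at $l=L$ | $\omega b/\sqrt2$ | $0$ |

The last two rows follow from (I3), the definition of $x$, and the facts that $x\perp v_m$ and $\langle\hat d_m,d_m\rangle=1-O(\tau^2)$. By (6), the differences between competing scores dominate the errors. The selections are therefore as claimed. In particular, the tagged training samples remain in one cluster.

*The next level.* Non-leading samples of $\mathcal G$ have all scores $O(b\theta_l)$. Leading ones follow their nominal update to within $O(b\theta_l)$, and have $\|\varepsilon\|=O(b\theta_l)$. This gives (I1).

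The images under $\Pi$ of the core residuals and of $c'$ change by $O(\theta_l)$. Their norms do not increase, and those of $D_e$ fall to $O(b)$ at level 3. This gives (I2).

Finally, the nominal update of $c$ removes its $u_l$ component. That of $c'$ leaves the blocks $m\ge l$ unchanged, apart from a term $O(\tau^2b^2)$ when $l=3$. This gives (I3). ∎

### E. Sample Complexity of MLD Learning

**Theorem IV.5.** *Fix $K\ge3$ and $L\ge7$. There is a constant $c_{K,L}>0$ and, for every large $T$, a distribution on the unit ball in dimension $T^3+O(1)$ with the following property. With probability tending to one, every MLD learned from $T$ samples by exact K-hyperline clustering satisfies*

$$\operatorname{gap}(\Psi)\ge c_{K,L}\,\frac{T^{-1/(L-7/2)}}{\log^3T}.$$

**Proof.** A tagged training sample and a fresh sample have the same norm. We compare the energy removed from them.

At levels 1 and 2, the difference is $O(\|\zeta\|)=o(b^2)$. By the table of scores, levels $3,\dots,L-2$ remove $o(b^2)$ from either sample, and level $L-1$ removes $(\omega^2+o(1))b^2$ from both. Level $L$ removes $(\omega^2/2+o(1))b^2$ from the training sample and $o(b^2)$ from the fresh one.

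An untagged vector has the same error in training and in testing. A test sample repeats a training tag with probability at most $T^{-2}$. All errors are $O(\Lambda^2)$, so the differences between frequencies and probabilities contribute $O(\tau\Lambda^2)=o(b^2)$. Tagged samples have probability $p/2$, and therefore

$$\operatorname{gap}(\Psi)=\big(p\omega^2/4+o(1)\big)\,b^2 .$$

Dividing all samples by $2\Lambda$ places them in the unit ball, leaves the optimal atoms unchanged, and divides the gap by $4\Lambda^2$. Since $b^2\ge T^{-1/(L-7/2)}/\Lambda$, the theorem follows. ∎

Let $T^*(\epsilon)$ be the least sample size from which on $|\operatorname{gap}(\Psi)|\le\epsilon$ holds with probability at least $1/2$, for every dimension and every distribution on the unit ball. Theorems III.4 and IV.5 give the following.

**Corollary IV.6.** *For fixed $K\ge3$ and $L\ge7$, as $\epsilon\to0$, MLD learning has*

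$$(1/\epsilon)^{L-7/2-o(1)}\le T^*(\epsilon)\le(1/\epsilon)^{L+3+o(1)} .$$

*With the dead zone $\Delta=T^{-1/5}$, it has $T^*(\epsilon)\le(1/\epsilon)^{5+o(1)}$ for all fixed $K$ and $L$.*

## V. Conclusions

We proved that MLD learning generalizes uniformly over all bounded distributions and all dimensions. In the worst case, each level costs a factor $1/\epsilon$ in sample size, up to a bounded total correction in the exponent. The cause is a chain of near ties among small coefficients, and a dead zone removes it.

Our results concern the gap between test and training error when every level is solved exactly. They do not cover arbitrary fixed points of the alternating K-hyperline iteration. The additive constant in the exponent, the lower bound for $K=2$, and the optimal rate with a dead zone remain open.

## References

[1] J. J. Thiagarajan, K. N. Ramamurthy and A. Spanias, "Learning stable multilevel dictionaries for sparse representations," arXiv:1303.0448, 2013.

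[2] Z. He, A. Cichocki, Y. Li, S. Xie and S. Sanei, "K-hyperline clustering learning for sparse component analysis," *Signal Processing*, vol. 89, 2009.

[3] J. J. Thiagarajan, K. N. Ramamurthy and A. Spanias, "Multiple kernel sparse representations for supervised and unsupervised learning," arXiv:1303.0582, 2013.

[4] S. Ferdowsi, S. Voloshynovskiy and D. Kostadinov, "Regularized residual quantization: a multi-layer sparse dictionary learning approach," arXiv:1705.00522, 2017.

[5] A. Maurer and M. Pontil, "K-dimensional coding schemes in Hilbert spaces," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[6] D. Vainsencher, S. Mannor and A. M. Bruckstein, "The sample complexity of dictionary learning," *J. Mach. Learn. Res.*, vol. 12, 2011.

[7] R. Gribonval, R. Jenatton, F. Bach, M. Kleinsteuber and M. Seibert, "Sample complexity of dictionary learning and other matrix factorizations," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

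[8] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[9] N. A. Mehta and A. G. Gray, "On the sample complexity of predictive sparse coding," arXiv:1202.4050, 2012.

[10] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[11] C. Levrard, "Quantization/clustering: when and why does k-means work?" arXiv:1801.03742, 2018.

[12] M. Telgarsky and A. Vattani, "Hartigan's method: k-means clustering without Voronoi," in *Proc. AISTATS*, 2010.

[13] J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson and M. Anthony, "Structural risk minimization over data-dependent hierarchies," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[14] R. C. Williamson, A. J. Smola and B. Schölkopf, "Generalization performance of regularization networks and support vector machines via entropy numbers of compact operators," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

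[15] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, "Learnability, stability and uniform convergence," *J. Mach. Learn. Res.*, vol. 11, 2010.

[16] A. Pajor and N. Tomczak-Jaegermann, "Subspaces of small codimension of finite-dimensional Banach spaces," *Proc. Amer. Math. Soc.*, vol. 97, 1986.
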